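\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\reg}{\mathrm{regret}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{The Optimal Regret of Countable-Armed Bandits\\ with Finitely Many Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the countable-armed bandit problem of Kalvit and Zeevi. An unlimited supply of arms is divided into a known number $C$ of clusters, the arms of a cluster share their mean reward, and the memberships, means and proportions are unknown. Regret of order $\log T$ is known to be achievable. We determine the optimal coefficient of $\log T$, for every $C$ and for arbitrary bounded reward distributions. It is the least cost of showing that a random subset of the arms cannot be fitted with $C-1$ clusters. It does not depend on the proportions but, unlike the Lai--Robbins constant, it depends on the distances between suboptimal clusters. We also characterize the achievable gap-free guarantees up to universal constants, as a function of the unknown proportion $p$ of optimal arms. For $C\ge3$ the best ones are $B+T/(Bp)$ with $B\ge\sqrt T$, and one algorithm attains them together with the optimal coefficient. For $C=2$, not knowing $p$ costs only a factor $\Theta(\sqrt{\log T})$.
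\end{abstract}

\section{Introduction}

In many sequential decision problems there are far more choices than time periods. A labor platform can always try another worker, and an advertiser can always try another audience. The decision-maker then has to decide both how long to test the choices at hand and when to stop looking for new ones. The second decision is hard, since any search may have missed a rare and excellent choice. It becomes tractable when the choices fall into a known number of clusters.

Kalvit and Zeevi \cite{KZ20,KZ23} formalized this as the countable-armed bandit problem. Arms are drawn from a population with exactly $C$ different mean rewards. The algorithm knows $C$, but not the means, their proportions, or the cluster of any arm. They showed that the optimal regret has order $\log T$, and gave a gap-free bound $\tilde O(\sqrt T)$ for $C=2$. For finitely many arms much more is known, namely the exact coefficient of $\log T$ \cite{LR85,BK96,HT10} and the gap-free regret up to a constant \cite{AB09}. To our knowledge, neither has been determined for the countable-armed problem. We therefore ask:
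\begin{center}
{\it What is the optimal regret when only the number of clusters is known?}
\end{center}
We answer this question in both senses.

Our starting point is an idea of Deng, Mamakos and Song \cite{DMS23}, from their work on clustered contextual bandits with knapsacks. They draw a random subset of the arms that is large enough to cover every cluster, play its members equally often, cluster them once, and discard all other arms. They size the subset using the smallest cluster proportion, which is unknown here. We keep their steps, but we fit the subset with \emph{one cluster too few}. If every fit with $C-1$ clusters is poor, then the subset covers all $C$ clusters, and its best arm is the best in the population. We prove that every consistent algorithm must collect such evidence, and that nothing else contributes to the leading term.

More specifically, our results are as follows.
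\begin{itemize}
\item The optimal regret is $(\Gamma+o(1))\log T$, where $\Gamma$ is the value of a linear program whose constraints are clustering costs (Theorems \ref{thm:upper}a and \ref{thm:lower}a). For Bernoulli clusters with means equally spaced in $[\frac14,\frac34]$, $\Gamma$ has order $C^3$, whereas the Lai--Robbins constant has order $C\log C$.
\item Let $p$ be the proportion of optimal arms. For any chosen $B\ge\sqrt T$, the same algorithm has regret $O(B+T/(Bp))$ whatever the gaps. In particular, regret $O(\sqrt T/p)$ is achievable for every $C$. For $C\ge3$ this family of bounds is optimal up to a universal constant (Theorems \ref{thm:upper}b and \ref{thm:lower}b).
\item For $C=2$ one can do polynomially better. The achievable guarantees are characterized by a Kraft-type inequality (Theorem \ref{thm:two}).
\item A simpler algorithm has a finite-horizon bound with a leading term of the right order, and a remainder that is polynomial in all parameters (Theorem \ref{thm:finite}).
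\end{itemize}
All our algorithms use the horizon $T$, and our lower bounds allow this.

\subsection{Related Work}
The closest works are \cite{KZ20,KZ23}. The observation that $C$ distinguishable arms must include an optimal one is theirs, as is the finding that the proportions can be confined to lower-order terms. Their algorithms test batches of $C$ arms and discard a batch when two of its members look alike. Such a batch covers the clusters with probability $C!\prod_cp_c$, which is exponentially small in $C$.

Subsampling is a standard tool for bandits with many arms \cite{BCZ97,BHJK20}. With no limit on the number of clusters, \cite{dH21} obtains logarithmic regret when $p$ is known, and shows that this knowledge is needed. The gap-free regret with a known number of optimal arms is studied in \cite{ZN20,JDZ26,Min26}. When that number is unknown, Zhu and Nowak \cite{ZN20} identify the optimal trade-off up to logarithmic factors. Theorem \ref{thm:lower}b adapts their lower bound argument. Our gap-free results remove the logarithmic factors in our model, and show that knowing $C$ breaks the trade-off exactly when $C=2$. The search for a good arm among two clusters with unknown parameters is studied in \cite{JHR16}, where adaptation also costs a logarithmic factor in the upper bound.

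We borrow several tools. Describing the optimal coefficient by a linear program goes back to \cite{GL97}, and the pattern of estimating, testing and committing appears in \cite{DM23}. Those results concern finitely many decisions. The divergence that we use and its dual form are from \cite{BK96,HT10}, and martingale bounds for it appear in \cite{AKJ21}. Our index policy is the unbalanced version of MOSS \cite{AB09} due to Lattimore \cite{Lat15}, applied to randomly drawn arms.

\subsection{Organization}
Section \ref{sec:problem} states the model, and Section \ref{sec:prelim} collects two ingredients. Section \ref{sec:cert} defines $\Gamma$ and the test for coverage. Section \ref{sec:alg} contains the algorithms and the theorems, and Section \ref{sec:disc} discusses them. All proofs are in the appendix.

\section{Problem Definition and Notation}\label{sec:problem}
We write $[m]=\{1,\dots,m\}$ and $\log_+x=\max\{\log x,0\}$. Vectors are in boldface, $O(\cdot)$ hides only universal constants, and $T\ge3$. Let $\mathcal P$ be the set of distributions on $[0,1]$. It is compact under the 1-Wasserstein distance $d_W$. The mean of $\nu\in\mathcal P$ is $\mu(\nu)$, and $\|\nu-\nu'\|$ is the supremum distance between distribution functions.

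A \emph{reservoir} is a Borel probability measure $Q$ on $\mathcal P$. The arms $1,2,\dots$ have unobserved reward distributions $\nu_1,\nu_2,\dots$, drawn independently from $Q$. In each period $t\in[T]$ the algorithm plays an arm $a_t$ and observes an independent sample from $\nu_{a_t}$. An arm is \emph{fresh} if it has not been played.

\begin{assumption}[Clusters]\label{ass}
For $\nu\sim Q$, the mean $\mu(\nu)$ takes exactly $C\ge2$ values $1>\mu_1>\dots>\mu_C>0$, with probabilities $p_1,\dots,p_C>0$.
\end{assumption}

The set of such reservoirs is $\mathcal Q_C$. Arms in one cluster need not have the same distribution. The algorithm knows only $C$ and $T$. Arms with mean $\mu_1$ are \emph{optimal}. We write $p_{\min}=\min_cp_c$ and
\[
\Delta(\nu)=\mu_1-\mu(\nu),\qquad \Delta_c=\mu_1-\mu_c,\qquad
\bar\Delta=\sum_cp_c\Delta_c,\qquad \delta_c=\min_{c'\ne c}|\mu_c-\mu_{c'}|.
\]

\subsection{Benchmark}
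\begin{definition}[Regret]
We let $\reg(T,Q):=\E\sum_{t=1}^T\Delta(\nu_{a_t})$. An algorithm is \emph{consistent} if $\reg(T,Q)=o(T^\alpha)$ for all $\alpha>0$ and all $Q\in\mathcal Q_C$.
\end{definition}

\begin{definition}[Gap-free regret]
For a given algorithm and horizon,
\[W(p):=\sup\{\reg(T,Q): Q\in\mathcal Q_C,\ p_1\ge p\}.\]
\end{definition}

Since $p_1$ is unknown, an algorithm is judged by the whole function $W$.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Cost of Moving a Mean}
For $\nu\in\mathcal P$ and $x\in(0,1)$, let
\[
\K(\nu,x):=\max\{\E_\nu\log f:\ f\text{ is affine and nonnegative on }[0,1],\ f(x)\le1\}.
\]
The first lemma is the duality of \cite{HT10}, in the form that we need.

\begin{lemma}\label{lem:dual}
There is $\nu^x\in\mathcal P$ with mean $x$, depending measurably on $\nu$, such that
\[\K(\nu,x)=\KL(\nu,\nu^x)=\min\{\KL(\nu,\nu'):\mu(\nu')=x\}\ge2(x-\mu(\nu))^2.\]
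If $\nu$ is Bernoulli, then so is $\nu^x$.
\end{lemma}

Our algorithm uses a finite version of $\K$. Let $\mathcal F_m$ be the set of the $m^4$ affine functions with $f(0),f(1)\in\{\frac1m,\frac2m,\dots,m\}$, and let
\[\K_m(\nu,x):=\max\{\E_\nu\log f:\ f\in\mathcal F_m,\ f(x)\le1\}.\]
Since $f\equiv1$ is allowed, $0\le\K_m\le\K$.

\begin{lemma}\label{lem:K}
\begin{itemize}
\item[a)] If $y$ lies between $\mu(\nu)$ and $x$, then $\K_m(\nu,x)\ge\K_m(\nu,y)$.
\item[b)] Let $\kappa,\eta\in(0,\frac12]$, $x\in[\kappa,1-\kappa]$ and $m\ge\max\{4/\eta,1/\kappa\}$. If $|x'-x|\le\eta\kappa/4$ and $d_W(\nu,\nu')\le\eta^2\kappa/2$, then $\K_m(\nu',x')\ge\K(\nu,x)-3\eta$.
\item[c)] $|\K_m(\nu,x)-\K_m(\nu',x)|\le2\log(m)\|\nu-\nu'\|$ and $|\mu(\nu)-\mu(\nu')|\le\|\nu-\nu'\|$.
\item[d)] If $\hat\nu$ is the empirical distribution of $n$ independent samples from $\nu$, then $\E\exp(n\K_m(\hat\nu,\mu(\nu)))\le m^4$.
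\end{itemize}
\end{lemma}

\subsection{An Index Policy with Handicaps}
Let $d_1,d_2,\dots$ be positive numbers with $d_i\to\infty$. The policy $\textsc{Index}(\bm d)$ takes a sequence of fresh arms and uses those with $d_i\le1$. If there are none, it always plays the first arm. When arm $i$ has been played $s$ times with average reward $\hat\mu_i(s)$, its index is
\[
U_i(s):=\hat\mu_i(s)+\sqrt{\frac1s\log_+\frac1{sd_i^2}}-d_i,\qquad U_i(0):=\infty .
\]
In each period the policy plays an arm with the largest index. Let $i^*$ be the position of the first optimal arm in the sequence, so that $\E[i^*]=1/p_1$.

\begin{lemma}\label{lem:index}
Over $n$ periods, the regret of $\textsc{Index}(\bm d)$ is at most
\begin{itemize}
\item[a)] $10n\,\E[d_{i^*}]+11\bar\Delta\sum_id_i^{-2}$;
\item[b)] $10n/(Bp_1)+44B$, if $d_i=i/B$ for some $B>0$.
\end{itemize}
\end{lemma}

Part b) has no logarithm because the gap of an arm is independent of its handicap.

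\section{Certifying that the Clusters are Covered}\label{sec:cert}
Call a set $\A\subset[\mu_C,\mu_1]$ \emph{deficient} if $\mu_1\in\A$ and $|\A|\le C-1$. If all the means seen so far could lie in such a set, then there is room for one more cluster, which could be rare and better than $\mu_1$. Each play of an arm with distribution $\nu$ yields information $\min_{x\in\A}\K(\nu,x)$ against this possibility.

\begin{definition}\label{def:gamma}
$\Gamma(Q)$ is the infimum of $\E_{\nu\sim Q}[w(\nu)\Delta(\nu)]$ over measurable $w:\mathcal P\to[0,\infty)$ such that
\begin{equation}\label{eq:LP}
\E_{\nu\sim Q}\Big[w(\nu)\min_{x\in\A}\K(\nu,x)\Big]\ge1\qquad\text{for every deficient }\A .
\end{equation}
\end{definition}

The left side of Eq.~\eqref{eq:LP} is the cost of clustering the weighted arms with centers $\A$. A change in the proportions can be absorbed in $w$, so $\Gamma(Q)$ does not depend on them.

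\begin{lemma}\label{lem:gamma}
Let $H:=\sum_{c\ge2}\Delta_c/\delta_c^2$.
\begin{itemize}
\item[a)] $\Gamma(Q)\le2H$. For Bernoulli rewards with means in $[\frac14,\frac34]$, also $\Gamma(Q)\ge3H/16$.
\item[b)] If all arms of cluster $c$ have the same distribution $\pi_c$, then $\Gamma(Q)$ is the minimum of $\sum_{c\ge2}n_c\Delta_c$ subject to
\[
n_c\K(\pi_c,\mu_1)\ge1\quad\text{and}\quad n_c\K(\pi_c,x)+n_{c'}\K(\pi_{c'},x)\ge1,
\]
where the first constraint is for all $c\ge2$, and the second for all distinct $c,c'\ge2$ and $x\in[\mu_C,\mu_1]$.
\end{itemize}
\end{lemma}

The first constraints in b) are those of Lai and Robbins for $C$ arms. The second ones require the algorithm to tell apart any two suboptimal clusters, although it wants to play neither.

We now turn Eq.~\eqref{eq:LP} into a test on $m$ sampled arms. For a candidate $b\in[m]$, weights $\bm w\in[0,\infty)^m$ and distributions $\bm\nu\in\mathcal P^m$, let
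\begin{align*}
\mathcal X_b&:=\big\{\bm x\in(0,1)^m:\ \min\{x_a,x_b\}\text{ takes at most $C-1$ values as $a$ ranges over $[m]$}\big\},\\
\I_b(\bm w,\bm\nu)&:=\inf_{\bm x\in\mathcal X_b}\sum_{a\in[m]}w_a\K_m(\nu_a,x_a).
\end{align*}
The next lemma says that a large value of $\I_b$ certifies $b$, whatever the proportions are. The one after it says that a random subset contains a nearly cheapest certificate.

\begin{lemma}[Soundness]\label{lem:sound}
Fix $m$ arms with means in $\{\mu_1,\dots,\mu_C\}$, a suboptimal arm $b$ among them, and sample sizes $\bm n$. Let $\tilde\nu_a$ be the empirical distribution of $n_a$ new rewards of arm $a$. Then
\[\Pr[\I_b(\bm n,\tilde{\bm\nu})\ge\log T+4m\log m]\le1/T.\]
\end{lemma}

\begin{lemma}[Coverage]\label{lem:cover}
For $Q\in\mathcal Q_C$ and $\varepsilon\in(0,1]$ there are $V,\beta>0$ such that the following holds for all large $m$, with probability at least $1-e^{-\beta m}$. Among $m$ fresh arms there is an optimal one, and for every optimal $b\in[m]$ there is $\bm w\ge\bm 0$ with
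\[
\|\bm w\|_1\le V,\qquad \sum_aw_a\Delta(\nu_a)\le(1+\varepsilon)(\Gamma(Q)+\varepsilon),\qquad \I_b(\bm w,\bm\nu)\ge1+\varepsilon/2 .
\]
\end{lemma}

\section{Algorithm}\label{sec:alg}
Algorithm \ref{alg:main} proceeds in trials. A trial samples a subset, plays its arms equally often, computes the cheapest certificate that these data suggest, and tries to obtain it from new rewards. For a fixed reservoir, the first trial succeeds with probability tending to one. If all trials fail, the algorithm turns to the index policy. Like all our algorithms, it stops after period $T$.

\begin{algorithm}[ht]
\caption{Sample, certify and commit, with parameter $B>0$}\label{alg:main}
\begin{algorithmic}[1]
\State $m\gets\lceil(\log T)^{1/8}\rceil$, \ $\epsilon_m\gets2\log(m)/m$, \ $\theta\gets\log T+4m\log m$
\For{$\lceil\log T\rceil$ trials}
\State Play each of $m$ fresh arms $m^6$ times, and let $\hat{\bm\nu}$ be the empirical distributions
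\State $b\gets\arg\max_a\mu(\hat\nu_a)$
\State Minimize $\sum_aw_a(\mu(\hat\nu_b)-\mu(\hat\nu_a))$ subject to $\bm w\ge\bm0$, $\|\bm w\|_1\le m$, $\I_b(\bm w,\hat{\bm\nu})\ge1+2\epsilon_m$\label{line:plan}
\State \textbf{if} this program is infeasible \textbf{then} go to the next trial
\State Play each arm $a$ another $n_a=m^6+\lceil\theta w_a\rceil$ times
\State Let $\tilde{\bm\nu}$ be the empirical distributions of these new rewards
\State \textbf{if} $\I_b(\bm n,\tilde{\bm\nu})\ge\theta$ \textbf{then} play $b$ in all remaining periods
\EndFor
\State Run $\textsc{Index}(\bm d)$ with $d_i=i/B$ in all remaining periods
\end{algorithmic}
\end{algorithm}

The next two theorems are our main results.

\begin{theorem}\label{thm:upper}
For every $Q\in\mathcal Q_C$ and every $B>0$, which may depend on $T$, Algorithm \ref{alg:main} satisfies
\begin{itemize}
\item[a)] $\limsup_{T\to\infty}\reg(T,Q)/\log T\le\Gamma(Q)$;
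\item[b)] $\reg(T,Q)\le44B+10T/(Bp_1)+O(\log^3T)$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:lower}
\begin{itemize}
\item[a)] Every consistent algorithm has $\liminf_{T\to\infty}\reg(T,Q)/\log T\ge\Gamma(Q)$ for every $Q\in\mathcal Q_C$. If the rewards under $Q$ are Bernoulli, consistency on Bernoulli reservoirs suffices.
\item[b)] Let $C\ge3$. For any algorithm, $B:=W(1/4)$ is at least $\sqrt T/16$, and
\[W(p)\ge2^{-11}\min\{T,\ B+T/(Bp)\}\qquad\text{for all }p\le1/4.\]
\end{itemize}
\end{theorem}

Thus $\Gamma(Q)$ is the optimal coefficient. Moreover, for $C\ge3$ and any algorithm, there is a value of $B$ for which Algorithm \ref{alg:main} is as good up to a universal constant, at all $p\le1/4$ simultaneously.

Consider the case of one distribution per cluster, and compare with a decision-maker who is handed one arm from each cluster. For $C=2$ we have $\Gamma(Q)=\Delta_2/\K(\pi_2,\mu_1)$, so the two problems have the same coefficient. For $C\ge3$, Lemma \ref{lem:gamma}b gives $\Gamma(Q)\ge\sum_{c\ge2}\Delta_c/\K(\pi_c,\mu_{c-1})$, whereas the coefficient for $C$ arms is $\sum_{c\ge2}\Delta_c/\K(\pi_c,\mu_1)$. The ratio is unbounded, since two suboptimal means can be arbitrarily close.

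\subsection{Two Clusters}
With two clusters, any arm that beats the population average is optimal. Algorithm \ref{alg:two} uses this to stop searching. Its parameters are numbers $q_3,q_4,\ldots\ge0$ with $0<\sum_kq_k\le1$, where $q_k$ is the share of the search devoted to the proportion $2^{-k}$.

\begin{algorithm}[ht]
\caption{Two clusters}\label{alg:two}
\begin{algorithmic}[1]
\State $e_i\gets\big(\sum_kq_k2^k/(2^k+i)^2\big)^{-1/2}$ for $i\ge1$
\For{stages $n=1,2,4,\ldots$ with $n\le T$}
\State Run $\textsc{Index}(\bm d)$ with $d_i=20e_i/\sqrt n$ for $n$ periods\label{line:search}
\State $b\gets$ the arm played in a uniformly random one of these periods
\State Play $n$ fresh arms once each; $h\gets$ their average reward $+\,(1+\sqrt{\log(T/n)})/\sqrt n$\label{line:avg}
\State Play $b$ until the sum of (reward $-\,h$) over these new plays falls below $-\sqrt n$\label{line:stick}
\EndFor
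\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:two}
Let $C=2$ and $W_k:=W(2^{-k})$.
\begin{itemize}
\item[a)] Algorithm \ref{alg:two} has $W_k=O(\sqrt{2^kT/q_k})$ for every $k\ge3$ with $q_k>0$.
\item[b)] Every algorithm satisfies $\sum_{k\ge3:\,W_k<T/64}2^kT/W_k^2=O(1)$.
\end{itemize}
\end{theorem}

The two parts match. Given any algorithm, take $q_k$ proportional to the terms in b). Then Algorithm \ref{alg:two} is as good for all $k\ge3$, up to a universal constant.

Equal weights on $3\le k\le3+\log_2T$ give $W(p)=O(\sqrt{T\log(T)/p})$ for all $p$. Conversely, suppose that $W(p)\le M\sqrt{T/p}$ for all $p$, with $M\le T^{1/4}$ and $T$ large. Then the sum in b) has $\Omega(\log T)$ terms of size at least $M^{-2}$, so $M=\Omega(\sqrt{\log T})$. By Lemma \ref{lem:index}b, a known $p$ allows regret $O(\sqrt{T/p})$.

\subsection{A Finite-Horizon Bound}
The subset in Algorithm \ref{alg:main} grows very slowly, so Theorem \ref{thm:upper}a is informative only for long horizons. Algorithm \ref{alg:finite} gives up the exact coefficient in exchange for an explicit remainder.

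\begin{algorithm}[ht]
\caption{Growing subsets}\label{alg:finite}
\begin{algorithmic}[1]
\For{stages $k=1,2,\dots$ and, within stage $k$, trials $m=1,2,4,\dots,2^k$}
\State $n\gets2^k/m$, \ $\rho\gets\sqrt{(2k+1)/n}$; play each of $m$ fresh arms $n$ times\label{line:pilot}
\If{some $C$ of these arms have empirical means pairwise at least $4\rho$ apart}
\State Number $C$ such arms by decreasing empirical mean
\State $r_c\gets$ one tenth of the distance from the $c$-th empirical mean to the nearest other one
\State Play arm $c$ another $\lceil\log(T)/r_c^2\rceil$ times, with average $\tilde\mu_c$, for each $c\in[C]$\label{line:verify}
\State \textbf{if} the intervals $[\tilde\mu_c-r_c,\tilde\mu_c+r_c]$ are disjoint \textbf{then} commit to the arm with largest $\tilde\mu_c$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:finite}
Let $G:=\log(10C)/(p_{\min}\min_c\delta_c^2)$. For all $T$ and $Q\in\mathcal Q_C$, Algorithm \ref{alg:finite} has
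\[\reg(T,Q)=O\big(H\log T+\bar\Delta\,G\log^2G\big).\]
\end{theorem}

By Lemma \ref{lem:gamma}a and Theorem \ref{thm:lower}a, the first term is optimal up to a universal constant on every Bernoulli reservoir with means in $[\frac14,\frac34]$.

\section{Discussion}\label{sec:disc}
When the number of clusters is known, the size of the population and the rarity of its best arms drop out of the leading term of the regret. What remains is the cost of ruling out a fit with one cluster fewer. All our upper bounds also hold for a finite set of arms with $C$ distinct means, because sampling that set with replacement defines a reservoir.

We have not identified the optimal second-order term, and we do not claim that the remainder in Theorem \ref{thm:finite} is tight. Algorithms that do not use the horizon are another natural next step. It would also be interesting to know whether a test of this kind can replace the knowledge of $p_{\min}$ in models with contexts and knapsacks, such as that of \cite{DMS23}.

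\begin{thebibliography}{BHJK20}
\small
\bibitem[AB09]{AB09} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.
\bibitem[AKJ21]{AKJ21} S. Agrawal, W. Koolen, and S. Juneja. Optimal best-arm identification methods for tail-risk measures. In \emph{NeurIPS}, 2021.
\bibitem[BCZ+97]{BCZ97} D. Berry, R. Chen, A. Zame, D. Heath, and L. Shepp. Bandit problems with infinitely many arms. \emph{Annals of Statistics}, 1997.
\bibitem[BHJK20]{BHJK20} M. Bayati, N. Hamidi, R. Johari, and K. Khosravi. The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121, 2020.
\bibitem[BK96]{BK96} A. Burnetas and M. Katehakis. Optimal adaptive policies for sequential allocation problems. \emph{Advances in Applied Mathematics}, 1996.
\bibitem[dH+21]{dH21} R. de Heide, J. Cheshire, P. M\'enard, and A. Carpentier. Bandits with many optimal arms. In \emph{NeurIPS}, 2021.
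\bibitem[DM23]{DM23} K. Dong and T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. In \emph{ICLR}, 2023.
\bibitem[DMS23]{DMS23} Y. Deng, M. Mamakos, and Z. Song. Clustered linear contextual bandits with knapsacks. arXiv preprint, August 2023.
\bibitem[GL97]{GL97} T. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. \emph{SIAM Journal on Control and Optimization}, 1997.
\bibitem[HT10]{HT10} J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. In \emph{COLT}, 2010.
\bibitem[JDZ+26]{JDZ26} K. Ji, Q. Di, Q. Zhao, H. Zhao, and Q. Gu. Bandits with multiple optimal arms: Minimax regret and non-adaptivity. arXiv:2609.38659, 2026.
\bibitem[JHR16]{JHR16} K. Jamieson, D. Haas, and B. Recht. The power of adaptivity in identifying statistical alternatives. In \emph{NeurIPS}, 2016.
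\bibitem[KZ20]{KZ20} A. Kalvit and A. Zeevi. From finite to countable-armed bandits. In \emph{NeurIPS}, 2020. arXiv:2105.10721.
\bibitem[KZ23]{KZ23} A. Kalvit and A. Zeevi. Complexity analysis of a countable-armed bandit problem. In \emph{ALT}, 2023. arXiv:2301.07243.
\bibitem[Lat15]{Lat15} T. Lattimore. The Pareto regret frontier for bandits. In \emph{NeurIPS}, 2015.
\bibitem[LR85]{LR85} T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 1985.
\bibitem[LS20]{LS20} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[Mas90]{Mas90} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 1990.
\bibitem[Min26]{Min26} Minimax optimal regret for bandits with multiple optimal arms. arXiv:2612.40129.
\bibitem[ZN20]{ZN20} Y. Zhu and R. Nowak. On regret with multiple best arms. In \emph{NeurIPS}, 2020.
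\end{thebibliography}

\appendix
\section*{Appendix}
Section \ref{app:tools} lists the inequalities that we use. Sections \ref{app:prelim}, \ref{app:cert} and \ref{app:alg} prove the statements of Sections \ref{sec:prelim}, \ref{sec:cert} and \ref{sec:alg}, in order.

\section{Probability Tools}\label{app:tools}
\begin{lemma}[Hoeffding's inequality, maximal forms]\label{lem:hoef}
Let $S_s$ be the sum of the first $s$ of a sequence of i.i.d.\ variables in $[0,1]$, minus its expectation. For $x,g>0$,
\[\Pr[\exists s\le n:S_s\le-x]\le e^{-2x^2/n},\qquad \Pr[\exists s:S_s+gs\le-x]\le e^{-8gx}.\]
The same bounds hold for $-S_s$.
\end{lemma}

\begin{lemma}[\cite{Mas90}]\label{lem:dkw}
The empirical distribution of $n$ independent samples from $\nu$ satisfies $\Pr[\|\hat\nu-\nu\|>x]\le2e^{-2nx^2}$.
\end{lemma}

\begin{lemma}[Pinsker and Bretagnolle--Huber inequalities; {\cite[Chapter 14]{LS20}}]\label{lem:bh}
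For probability measures $P,P'$ and an event $E$,
\[\mathrm{TV}(P,P')\le\sqrt{\KL(P,P')/2},\qquad P(E^c)+P'(E)\ge\tfrac12e^{-\KL(P,P')}.\]
\end{lemma}

\section{Proofs for Section \ref{sec:prelim}}\label{app:prelim}

\subsection{Proof of Lemma \ref{lem:dual}}
If $\mu(\nu')=x$ and $f$ is feasible, the Donsker--Varadhan inequality gives
\[\E_\nu\log f\le\KL(\nu,\nu')+\log\E_{\nu'}f\le\KL(\nu,\nu').\]
It therefore suffices to find $\nu^x$ with mean $x$ and $\KL(\nu,\nu^x)\le\K(\nu,x)$. If $\mu(\nu)=x$, take $\nu^x=\nu$.

Otherwise, we may restrict attention to $f(y)=1+\lambda(y-x)$ with $\lambda\in[-\frac1{1-x},\frac1x]$. The objective is jointly measurable in $(\nu,\lambda)$, and it is upper semicontinuous and strictly concave in $\lambda$. Hence the maximizer $f$ is unique and measurable in $\nu$. It is positive $\nu$-almost surely.

For any feasible $g$ and $s\in(0,\frac12]$, optimality gives $\E_\nu[s^{-1}\log(1+s(g/f-1))]\le0$. The integrand is at least $-2$, so Fatou's lemma gives $\E_\nu[g/f]\le1$. Taking $g=y/x$ and $g=(1-y)/(1-x)$ shows that
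\[\alpha_1:=x-\E_\nu[y/f]\ge0,\qquad \alpha_0:=1-x-\E_\nu[(1-y)/f]\ge0.\]
Let $\nu^x$ be the measure $f^{-1}\,d\nu$ with additional masses $\alpha_0$ at $0$ and $\alpha_1$ at $1$. It has total mass $1$ and mean $x$. Since $d\nu/d\nu^x\le f$, we get $\KL(\nu,\nu^x)\le\E_\nu\log f$. It is supported on $\{0,1\}$ if $\nu$ is. The quadratic lower bound is Pinsker's inequality. \qed

\subsection{Proof of Lemma \ref{lem:K}}
a) We may assume that $\K_m(\nu,y)>0$. Let $f$ attain it. Jensen's inequality gives $f(\mu(\nu))>1\ge f(y)$. Since $f$ is affine, $f(x)\le1$, so $f$ is feasible for $x$.

b) Let $f$ attain $\K(\nu,x)$. Then $0\le f\le1/\kappa$ on $[0,1]$. The function $g=(1-\eta)f+\eta/2$ has values in $[\eta/2,1/\kappa]$ and slope at most $1/\kappa$ in absolute value, and $g(x)\le1-\eta/2$. Rounding $g(0)$ and $g(1)$ up gives $g_m\in\mathcal F_m$ with $g\le g_m\le g+1/m$. Then
\[g_m(x')\le1-\eta/2+\eta/4+\eta/4=1.\]
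Since $\log g$ is $\frac2{\eta\kappa}$-Lipschitz,
\[\K_m(\nu',x')\ge\E_{\nu'}\log g\ge\E_\nu\log g-\eta\ge\K(\nu,x)+\log(1-\eta)-\eta\ge\K(\nu,x)-3\eta.\]

c) For a smooth monotone $u$, integration by parts gives $|\E_\nu u-\E_{\nu'}u|\le|u(1)-u(0)|\,\|\nu-\nu'\|$. Apply this to $u=\log f$ with $f\in\mathcal F_m$, and to $u(y)=y$.

d) Let $Y_1,\dots,Y_n$ be the samples. The exponential is at most the sum of $\prod_sf(Y_s)$ over those $f\in\mathcal F_m$ with $f(\mu(\nu))\le1$. Each product has expectation $f(\mu(\nu))^n\le1$. \qed

\subsection{Proof of Lemma \ref{lem:index}}
The first two steps follow the analysis of MOSS \cite{AB09,Lat15,LS20}. In them we condition on the distributions of all arms.

\paragraph{The first optimal arm.} Let $d=d_{i^*}$. If $d>1$, the whole regret is at most $n\le nd$. Otherwise let $Z=\max\{0,\mu_1-\inf_{s\ge1}U_{i^*}(s)\}$, and let $S_s$ be the centered sum of the first $s$ rewards of this arm. If $U_{i^*}(s)\le\mu_1-d-x$ for some $s\in[2^j,2^{j+1})$, then
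\[S_s\le-\sqrt{2^j\log_+\tfrac1{2^{j+1}d^2}}-2^jx.\]
By Lemma \ref{lem:hoef}, this has probability at most $2^{j+1}d^2e^{-2^jx^2}$. Since $\sum_{j\ge0}2^je^{-2^jx^2}\le2\int_0^\infty e^{-ux^2}du$, we get $\Pr[Z>d+x]\le4d^2/x^2$. Integrating gives $\E Z\le5d$. So the plays of arms with gap at most $2Z$ cost at most $10nd$ in expectation.

\paragraph{The other arms.} Consider an arm $i$ with handicap $d\le1$ and gap $\Delta$, and let $g=d+\Delta/2$. Suppose that $\Delta>2Z$ and that the arm is played after $s\ge1$ earlier plays. Then $U_i(s)\ge\mu_1-Z\ge\mu_1-\Delta/2$, that is,
\[\hat\mu_i(s)-\mu(\nu_i)+\sqrt{\tfrac1s\log_+\tfrac1{sd^2}}\ge g.\]
For $s\ge(4+8\log(g/d))/g^2$ the square root is at most $g/2$, so this event has probability at most $e^{-sg^2/2}$. These probabilities sum to at most $2/g^2$. The first play adds $1\le9/(4g^2)$. Hence the expected number of plays of arm $i$ on the event $\Delta>2Z$ is at most
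\[N(\Delta,d):=11\,\frac{1+\log(g/d)}{g^2}.\]

\paragraph{Averaging.} Every $\nu_i$ has law $Q$, so the regret is at most
\[10n\,\E[d_{i^*}]+\E_{\nu\sim Q}\sum_{i\ge1}\Delta(\nu)N(\Delta(\nu),d_i).\]
Part a) follows from $N(\Delta,d)\le11/d^2$. For b), $N$ is decreasing in $d$, so for every $\Delta>0$ the substitution $d=u\Delta/2$ gives
\[
\sum_{i\ge1}\Delta N(\Delta,i/B)\le B\int_0^\infty\Delta N(\Delta,d)\,\mathrm dd=22B\int_0^\infty\frac{1+\log(1+1/u)}{(1+u)^2}\,\mathrm du=44B.
\]
Finally, $\E[d_{i^*}]=1/(Bp_1)$. \qed

\section{Proofs for Section \ref{sec:cert}}\label{app:cert}

\subsection{Proof of Lemma \ref{lem:gamma}}
Let $n_c$ be the integral of $w$ over cluster $c$ with respect to $Q$.

a) Take $w$ constant on each cluster, with $n_c=2/\delta_c^2$. The $C$ open intervals $(\mu_c-\delta_c/2,\mu_c+\delta_c/2)$ are disjoint, so a deficient set misses one of them, and that one has $c\ge2$. By Lemma \ref{lem:dual}, this cluster contributes at least $2n_c(\delta_c/2)^2=1$ to Eq.~\eqref{eq:LP}. Thus $\Gamma(Q)\le2H$.

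For the lower bound, fix $c\ge2$ and let $\A$ consist of all means except $\mu_c$. For Bernoulli $\nu$ we have $\K(\nu,x)\le(x-\mu(\nu))^2/(x(1-x))$. So Eq.~\eqref{eq:LP} forces $n_c\ge3/(16\delta_c^2)$.

b) The first constraints follow from the sets just used. The second follow from the set of all means with $\mu_c$ and $\mu_{c'}$ replaced by $x$. Conversely, given a deficient set, assign every cluster to its cheapest center, with cluster $1$ assigned to $\mu_1$. Two clusters share a center, and the corresponding constraint implies Eq.~\eqref{eq:LP}. \qed

\subsection{Proof of Lemma \ref{lem:sound}}
Since $b$ is suboptimal, $\min\{\mu(\nu_a),\mu(\nu_b)\}\in\{\mu_2,\dots,\mu_C\}$ for all $a$. So the vector of true means lies in $\mathcal X_b$, and
\[\I_b(\bm n,\tilde{\bm\nu})\le\sum_an_a\K_m(\tilde\nu_a,\mu(\nu_a)).\]
By independence and Lemma \ref{lem:K}d, the exponential of the right side has expectation at most $m^{4m}$. Markov's inequality finishes the proof. \qed

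\subsection{Proof of Lemma \ref{lem:cover}}
Take a feasible function in Definition \ref{def:gamma} with cost at most $\Gamma(Q)+\varepsilon$. Set it to zero on the optimal cluster, which affects neither the cost nor the constraints, and multiply it by $1+\varepsilon$. Call the result $w$. Its cost is finite, so $\E_Qw<\infty$. Let $\kappa=\min\{\mu_C,1-\mu_1\}$, and choose $\eta\in(0,\frac12]$ so small that
\[3\eta\,\E_Qw\le\varepsilon/2\qquad\text{and}\qquad\sigma:=\eta\kappa/4\le\Delta_2.\]

By compactness, each suboptimal cluster can be partitioned into finitely many Borel cells of $d_W$-diameter at most $\eta^2\kappa/2$. Let $\mathcal B_1,\dots,\mathcal B_L$ be the cells of positive probability. The $m$ arms meet all these cells and the optimal cluster, except with probability
\[(1-p_1)^m+\sum_\ell(1-Q(\mathcal B_\ell))^m.\]
This is at most $e^{-\beta m}$ for some $\beta>0$ and all large $m$.

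Suppose that they do meet them, and let $b$ be optimal. Give weight $\int_{\mathcal B_\ell}w\,dQ$ to one representative arm from each $\mathcal B_\ell$, weight $2/\sigma^2$ to $b$, and zero to the rest. The first two claims hold with $V=\E_Qw+2/\sigma^2$. For the third, let $\bm x\in\mathcal X_b$.

\emph{Case 1: $x_b<\mu_1-\sigma$.} Apply Lemma \ref{lem:K}a, then Lemma \ref{lem:K}b with $\sigma^2/3$ in place of $\eta$, and then Lemma \ref{lem:dual}. For large $m$,
\[\K_m(\nu_b,x_b)\ge\K_m(\nu_b,\mu_1-\sigma)\ge\K(\nu_b,\mu_1-\sigma)-\sigma^2\ge\sigma^2.\]
So arm $b$ alone contributes at least $2$.

\emph{Case 2: $x_b\ge\mu_1-\sigma$.} Let $y_a$ be the point of $[\mu_C,\mu_1]$ nearest to $\min\{x_a,x_b\}$. The $y_a$ take at most $C-1$ values, and $|y_b-\mu_1|\le\sigma$. Replacing the value $y_b$ by $\mu_1$ gives a deficient set $\A$, and every $y_a$ is within $\sigma$ of a point of $\A$.

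Let $a$ represent $\mathcal B_\ell$. Since $x_b\ge\mu_2\ge\mu(\nu_a)$, the point $y_a$ lies between $\mu(\nu_a)$ and $x_a$. For large $m$, parts a) and b) of Lemma \ref{lem:K} give
\[\K_m(\nu_a,x_a)\ge\K_m(\nu_a,y_a)\ge\min_{z\in\A}\K(\nu,z)-3\eta\qquad\text{for all }\nu\in\mathcal B_\ell.\]
Integrate against $w\,dQ$ over $\mathcal B_\ell$ and sum over $\ell$. The result is
\[\sum_aw_a\K_m(\nu_a,x_a)\ge1+\varepsilon-3\eta\,\E_Qw\ge1+\varepsilon/2.\]
In both cases, how large $m$ must be depends only on $Q$ and $\varepsilon$. \qed

\section{Proofs for Section \ref{sec:alg}}\label{app:alg}
Gaps are nonnegative, so in the upper bounds we may let a step that is interrupted by the horizon run to completion.

\subsection{Proof of Theorem \ref{thm:upper}}
A trial lasts at most $\ell:=2m^7+m+m\theta$ periods. Apply Lemma \ref{lem:sound} conditionally on the arms and on their first $m^6$ rewards. It shows that a trial commits to a suboptimal arm with probability at most $1/T$, which costs at most $1$ in expectation. Since $(\ell+1)\lceil\log T\rceil=O(\log^3T)$, part b) follows from Lemma \ref{lem:index}b.

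For a), fix $\varepsilon\in(0,1]$ and let $T$ be large. Call a trial \emph{good} if the event of Lemma \ref{lem:cover} holds and every empirical distribution computed in the trial is within $m^{-2}$ of the true one. Each of them uses at least $m^6$ samples. By Lemma \ref{lem:dkw}, a trial fails to be good with probability at most
\[\gamma_m:=e^{-\beta m}+4me^{-2m^2}.\]

Consider a good trial. Since $2m^{-2}<\Delta_2$, the candidate $b$ is optimal. For $\|\bm w\|_1\le m$, Lemma \ref{lem:K}c shows that replacing $\bm\nu$ by $\hat{\bm\nu}$ or $\tilde{\bm\nu}$ changes $\I_b(\bm w,\cdot)$ by at most $\epsilon_m$. It also shows that the objective in line \ref{line:plan} is within $2/m$ of $\sum_aw_a\Delta(\nu_a)$.

Since $V\le m$ and $3\epsilon_m\le\varepsilon/2$, the weights of Lemma \ref{lem:cover} are feasible in line \ref{line:plan}. The feasible set is compact, so a minimizer $\bm w$ exists. It satisfies
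\[\sum_aw_a\Delta(\nu_a)\le(1+\varepsilon)(\Gamma(Q)+\varepsilon)+4/m\qquad\text{and}\qquad\I_b(\bm w,\tilde{\bm\nu})\ge1.\]
As $n_a\ge\theta w_a$ and $\K_m\ge0$, we get $\I_b(\bm n,\tilde{\bm\nu})\ge\theta$. So a good trial commits.

The trials are independent and identically distributed. The expected number that are started is at most $1/(1-\gamma_m)$, and all of them fail with probability at most $\gamma_m^{\lceil\log T\rceil}\le1/T$. Therefore
\[
\reg(T,Q)\le\frac{2m^7+m+\theta\big((1+\varepsilon)(\Gamma(Q)+\varepsilon)+4/m\big)+\gamma_m\ell+1}{1-\gamma_m}+1.
\]
We have $m^7=o(\log T)$, $\theta/\log T\to1$ and $m\gamma_m\to0$. Divide by $\log T$, let $T\to\infty$, and then let $\varepsilon\to0$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
Fresh arms are exchangeable, so we may assume that arms are first played in the order $1,2,\dots$.

\paragraph{Part a).} Consider a sequence of horizons along which $\reg(T,Q)/\log T\to R<\infty$. We must show that $R\ge\Gamma(Q)$.

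The measure $M_T(\mathcal B):=\E|\{t\in[T]:\nu_{a_t}\in\mathcal B\}|$ is at most $T^2Q(\mathcal B)$. Let $w_T$ be $(dM_T/dQ)/\log T$ on the suboptimal clusters and zero on the optimal one. Then $\E_Q[w_T\Delta]=\reg(T,Q)/\log T$. In particular, $\E_Qw_T$ stays bounded. Let $N$ be the number of distinct arms played. The first play of an arm has conditional expected gap $\bar\Delta$, so $\E N\le\reg(T,Q)/\bar\Delta$.

\emph{The alternative reservoir.} Fix a deficient set $\A$ and $\alpha\in(0,1)$. Let $\phi(\nu)=\nu^x$, where $x$ is the smallest minimizer of $\K(\nu,\cdot)$ on $\A$. By Lemma \ref{lem:dual}, $\phi(\nu)=\nu$ for optimal $\nu$. For $\nu\sim Q$, the mean of $\phi(\nu)$ takes $C'\le C-1$ values with positive probability, all at most $\mu_1$. Choose $C-C'$ Bernoulli distributions with distinct means in $(\mu_1,1)$.

An arm of the reservoir $Q'$ has a label $(\nu,\xi)$, with $\nu\sim Q$ and $\xi\sim\mathrm{Bernoulli}(\alpha)$ independent. If $\xi=0$, its reward distribution is $\phi(\nu)$. If $\xi=1$, it is a uniformly chosen one of the new Bernoulli distributions. Then $Q'\in\mathcal Q_C$, and its best mean is $\mu_1+\Delta'$ for some $\Delta'>0$. If $Q$ is a Bernoulli reservoir, so is $Q'$. Under $Q$, we give an arm with distribution $\nu$ the label $(\nu,0)$.

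\emph{Change of measure.} Let $P$ and $P'$ be the laws, under $Q$ and $Q'$, of the history together with the labels of the arms played. The algorithm does not use the labels. By the chain rule,
\[
\KL(P,P')=\E[N]\log\frac1{1-\alpha}+\log(T)\,J_T(\A),\qquad J_T(\A):=\E_Q\Big[w_T(\nu)\min_{x\in\A}\K(\nu,x)\Big].
\]
Let $E$ be the event that at least $T/2$ plays go to arms with a label $(\nu,0)$ such that $\mu(\nu)=\mu_1$. By Markov's inequality,
\[P(E^c)\le\frac{2\,\reg(T,Q)}{\Delta_2T},\qquad P'(E)\le\frac{2\,\reg(T,Q')}{\Delta'T}.\]
Consistency and Lemma \ref{lem:bh} give $\KL(P,P')\ge(1-o(1))\log T$. Hence
\[\liminf J_T(\A)\ge1-\frac R{\bar\Delta}\log\frac1{1-\alpha}.\]
The left side does not depend on $\alpha$, so it is at least $1$.

\emph{Uniformity in $\A$.} By Lemma \ref{lem:K}b and $\K_m\le\K$, the functions $\K(\nu,\cdot)$ are uniformly equicontinuous on $[\mu_C,\mu_1]$. Fix $\varepsilon\in(0,\frac12)$. Since $\E_Qw_T$ is bounded, there is a finite grid in $[\mu_C,\mu_1]$, containing $\mu_1$, such that rounding $\A$ to the grid changes $J_T(\A)$ by at most $\varepsilon$, for all $\A$ and all $T$ in our sequence. The grid has finitely many deficient subsets. So for large $T$ we have $J_T(\A)\ge1-2\varepsilon$ for every deficient $\A$. Then $w_T/(1-2\varepsilon)$ satisfies Eq.~\eqref{eq:LP}, and $R\ge(1-2\varepsilon)\Gamma(Q)$. Let $\varepsilon\to0$.

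\paragraph{Part b).} We have $B>0$, because the first play can be suboptimal. Fix $p\le1/4$ and let $\Delta=\min\{1/4,\,1/(256pB)\}$. Label each arm good, special or plain with probabilities $\frac12$, $p$ and $\frac12-p$. Rewards are Bernoulli. Under $Q$, good arms have mean $\frac12$ and all others have mean $\frac12-\Delta$. The reservoir $Q'$ is the same, except that special arms have mean $\frac12+\Delta$.

These reservoirs have two and three clusters. Since $C\ge3$, each is a limit of reservoirs in $\mathcal Q_C$, obtained by splitting its lowest cluster into clusters with nearby means. For fixed $T$ the regret is continuous in the Bernoulli means. So $\reg(T,Q)\le B$ and $\reg(T,Q')\le W(p)$.

Let $S$ be the number of plays of special arms. Under $Q$, each suboptimal arm is special with probability $2p$, independently of the history. Thus $\E_QS\le2p\min\{T,B/\Delta\}$. Each play of a special arm contributes $2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2$ to the divergence between the labeled histories, and other plays contribute nothing. The divergence is therefore at most $32pB\Delta\le1/8$.

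Pinsker's inequality gives $\E_{Q'}S\le T/2+T/4$, so
\[W(p)\ge\Delta T/4=\min\{T/16,\ T/(1024pB)\}.\]
For $p=1/4$ this yields $B\ge\sqrt T/16$. Averaging the display with $W(p)\ge B$ proves the remaining claim. \qed

\subsection{Proof of Theorem \ref{thm:two}}

\paragraph{Part a).} Let $p_1\ge2^{-k}$ and $D:=\E[e_{i^*}]$. We have $\sum_ie_i^{-2}\le\sum_jq_j\le1$ and $e_i\le(2^k+i)/\sqrt{q_k2^k}$. Hence $1\le D\le2\sqrt{2^k/q_k}$, and it suffices to bound the regret by $O(D\sqrt T)$. Let $\bar\mu=\mu_1-\bar\Delta\ge\mu_2$ be the mean reward of a fresh arm.

\emph{The cost of a stage.} By Lemma \ref{lem:index}a, the regret $R_n$ of line \ref{line:search} is at most $200D\sqrt n+\bar\Delta n/36$. The candidate $b$ is suboptimal with probability $R_n/(n\Delta_2)$. Line \ref{line:avg} costs $\bar\Delta n$.

The threshold $h$ is independent of $b$, and $h\ge\bar\mu+1/\sqrt n$ except with probability $n/T$, by Lemma \ref{lem:hoef}. Suppose that this inequality holds and that $b$ is suboptimal. The sum in line \ref{line:stick} never falls below $-\sqrt n-h$. By Wald's identity, the expected duration of that line is at most
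\[\frac{\sqrt n+h}{h-\mu_2}\le1+(\sqrt n+1)\sqrt n\le3n.\]
The exceptional event adds at most $T\cdot n/T=n$ periods. So line \ref{line:stick} costs at most $4n\Delta_2\cdot R_n/(n\Delta_2)=4R_n$. In total, a stage costs at most $1000D\sqrt n+2\bar\Delta n$.

\emph{The last stage.} Let $n_0=((2000D)^2+4\log_+(T\bar\Delta^2))/\bar\Delta^2$ and $n\ge n_0$. Then $\bar\Delta\sqrt n\ge2000D$, so $b$ is suboptimal with probability at most $\frac1{10}+\frac1{36}$. Also $\log(T/n)\le\log_+(T\bar\Delta^2)\le n\bar\Delta^2/4$, and so $\bar\Delta\sqrt n\ge4+\sqrt{\log(T/n)}$.

Except with probability $e^{-8}$, the average in line \ref{line:avg} is at most $\bar\mu+2/\sqrt n$, and then $h\le\mu_1-1/\sqrt n$. In that case an optimal $b$ is abandoned with probability at most $e^{-8}$, by Lemma \ref{lem:hoef}. So each stage $n\ge n_0$ that is reached is the last one with probability at least $3/4$. Summing over the stages,
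\[\reg(T,Q)=O\big(D\sqrt T+\bar\Delta\min\{T,n_0\}\big).\]
If $\bar\Delta\le D/\sqrt T$, then $\bar\Delta T\le D\sqrt T$. Otherwise $\bar\Delta n_0=O(D\sqrt T)$, because $\log_+(T\bar\Delta^2)\le\bar\Delta\sqrt T$.

\paragraph{Part b).} Let $P_0$ be the law of the history when all arms are $\mathrm{Bernoulli}(\frac12)$, and let $\E_0$ be its expectation. Throughout, $\Delta\le1/16$ is a power of two. If arm $a$ has returned $u$ ones and $v$ zeros, let
\[L_a^\Delta:=(1+2\Delta)^u(1-2\Delta)^v.\]
Let $N_\Delta$ be the number of periods in which the arm about to be played has $L_a^\Delta\in[\frac32,5]$. We show that a period counts for only a few values of $\Delta$, and that low regret requires many periods that count.

\begin{lemma}\label{lem:scales}
$\sum_\Delta N_\Delta\le5T$.
\end{lemma}
\begin{proof}
A fresh arm has $L_a^\Delta=1$. Fix $u,v$ with $n=u+v\ge1$, and let $f(\Delta)=\log L_a^\Delta$ and $s=f'(0)$. On $[0,\frac1{16}]$ we have $3n\le-f''\le6n$, so
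\[s\Delta-3n\Delta^2\le f(\Delta)\le s\Delta-\tfrac32n\Delta^2.\]
Suppose that $f(\Delta)\in[\log\frac32,\log5]$. Then $s>0$ and $\Delta<2s/(3n)$. At most two powers of two lie in $(s/(6n),2s/(3n))$. If instead $\Delta\le s/(6n)$, then $s\Delta/2\le f(\Delta)\le s\Delta$, so $s\Delta\in[\log\frac32,2\log5]$. The ratio of these endpoints is below $8$, which allows at most three more values.
\end{proof}

\begin{lemma}\label{lem:need}
Let $p\le1/8$ and $c_0=10^{-4}$. Let $Q$ give $\mathrm{Bernoulli}(\frac12+\Delta)$ with probability $p$, and $\mathrm{Bernoulli}(\frac12)$ otherwise. If $p^2\Delta^2T\le c_0$ and $p\Delta^2\E_0N_\Delta\le c_0$, then $\reg(T,Q)\ge\Delta T/4$.
\end{lemma}
\begin{proof}
We drop the superscript $\Delta$. Let $P$ be the law of the history under $Q$. Its density with respect to $P_0$ is $\Lambda=\prod_a(1-p+pL_a)$. Under $P$, the posterior odds that arm $a$ is optimal are $pL_a/(1-p)$. Define the continuously differentiable functions
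\[
\varphi(L)=\begin{cases}0,&L\le2,\\(L-2)^2/4,&2\le L\le4,\\L-3,&L\ge4,\end{cases}
\qquad\psi(L)=\log\big(1-p+p(L-\varphi(L))\big).
\]
The function $\psi$ is constant on $[4,\infty)$ and satisfies $|\psi'|\le2p$. Almost everywhere, $\psi''\ge-4p^2-p$ on $[2,4]$ and $\psi''\ge-4p^2$ elsewhere.

Let $\Phi_t=\sum_a\varphi(L_a)$ and $\Psi_t=\sum_a\psi(L_a)$, evaluated after period $t$. Both start at zero. Under $P_0$, a play multiplies $L_a$ by $1\pm2\Delta$ with equal probabilities. The step has size at most $10\Delta$ if $L_a\le5$, and it can touch $[2,4]$ only if $L_a\in[\frac32,5]$.

By convexity, $\Phi_t$ is a nonnegative submartingale under $P_0$. Taylor's theorem gives $\E_0\Phi_T\le25\Delta^2\E_0N_\Delta$. By Doob's inequality, the event $E=\{\max_t\Phi_t<1/(4p)\}$ has $P_0(E^c)\le100c_0$.

The increments of $\Psi_t$ are at most $20p\Delta$ in absolute value. By Taylor's theorem, their conditional means under $P_0$ sum to at least $-200p^2\Delta^2T-50p\Delta^2N_\Delta$. Since $1-\Lambda\le-\log\Lambda\le-\Psi_T$,
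\[
\mathrm{TV}(P_0,P)=\E_0\max\{1-\Lambda,0\}\le\E_0\max\{-\Psi_T,0\}\le20p\Delta\sqrt T+250c_0\le0.225.
\]
Here the martingale part of $\Psi_T$ was bounded by its standard deviation. It follows that $P(E)\ge1/2$.

On $E$ we have $L_a\le3+1/(4p)$ for all arms at all times, so the posterior odds are at most $(3p+\frac14)/(1-p)\le1$. In every period, therefore, the arm played is suboptimal with probability at least $\frac12P(E)\ge\frac14$.
\end{proof}

Now let $k\ge3$ with $W_k<T/64$. Let $\Delta^{(k)}$ be the smallest power of two exceeding $4W_k/T$. Then $\Delta^{(k)}\le\min\{1/16,\,8W_k/T\}$. Put
\[z_k:=\frac{2^k}{(\Delta^{(k)})^2T},\qquad\text{so that}\qquad\frac{2^kT}{W_k^2}\le64z_k.\]
Since $W_k<\Delta^{(k)}T/4$, a hypothesis of Lemma \ref{lem:need} fails for $p=2^{-k}$ and $\Delta=\Delta^{(k)}$. That is,
\[z_k<2^{-k}/c_0\qquad\text{or}\qquad z_k<\E_0N_{\Delta^{(k)}}/(c_0T).\]
The terms of the first kind sum to at most $1/c_0$. Terms of the second kind that share a value of $\Delta^{(k)}$ are proportional to $2^k$, so they sum to at most twice the largest of them. By Lemma \ref{lem:scales}, the second kind contributes at most $10/c_0$ in total. The sum in the theorem is thus at most $704/c_0$. \qed

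\subsection{Proof of Theorem \ref{thm:finite}}
We may draw the arms and rewards of line \ref{line:pilot} in advance, independently for all trials. Call a trial \emph{accurate} if all empirical means in that line are within $\rho$ of the true means. A trial of stage $k$ is inaccurate with probability at most $2^{k+1}e^{-4k-2}\le27^{-k}$. Call a trial \emph{decisive} if it is accurate and has $C$ arms with empirical means pairwise at least $4\rho$ apart.

Each interval $[\tilde\mu_c-r_c,\tilde\mu_c+r_c]$ misses the mean of its arm with probability at most $2/T^2$, and at most $T$ intervals are formed. So all of them are correct except with probability $2/T$, which costs at most $2$. When they are correct, disjoint intervals belong to $C$ different clusters, so any commitment is to an optimal arm.

In a decisive trial, arm $c$ belongs to cluster $c$. Each distance between true means is between $\frac12$ and $\frac32$ times the empirical distance, so $\delta_c/15\le r_c\le\delta_c/5$. Correct intervals are then disjoint, and the algorithm commits. It remains to bound the regret of the trials up to the first decisive one.

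\emph{Line \ref{line:verify}.} In the decisive trial it costs at most $\sum_{c\ge2}\Delta_c(1+225\log(T)/\delta_c^2)=O(H\log T)$. Earlier trials reach it only if they are inaccurate. Since $C\le m$ and $r_c\ge0.4\rho$, it lasts at most $2^{k+2}\log T$ periods. The inaccurate trials therefore cost at most
\[\Delta_C\sum_{k\ge1}(k+1)27^{-k}2^{k+2}\log T=O(H\log T).\]

\emph{Line \ref{line:pilot}.} Given that stage $k$ is reached, this line costs at most $(k+1)2^k\bar\Delta$ in that stage. Let $m^*$ be the least power of two that is at least $\log(10C)/p_{\min}$. A subset of $m^*$ arms covers the clusters with probability at least $0.9$. If it does, and the trial is accurate, and $6\rho\le\min_c\delta_c$, then the trial is decisive.

For $m=m^*$ the condition on $\rho$ holds in all stages $k\ge k_0$, where $2^{k_0}=O(G\log G)$. Each such stage contains a decisive trial with probability at least $0.9-\frac1{27}\ge\frac34$, independently. The total cost of line \ref{line:pilot} is thus at most
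\[\bar\Delta\sum_{k\ge1}(k+1)2^k\,4^{-\max\{k-k_0,0\}}=O(\bar\Delta\,G\log^2G).\]
Since $H\ge1$, the additive constant $2$ is absorbed in the first term of the theorem. \qed

\end{document}
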